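# A SHARP THRESHOLD FOR VARIABLE FIXING IN CONVEX KNAPSACK PROBLEMS WITH NEARLY DIAGONAL HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variable fixing algorithm of Bitran and Hax is exact for separable convex costs. We determine its asymptotic worst case when the Hessian stays within a factor $1\pm\varepsilon$ of a constant positive diagonal matrix. Costs are measured from the optimum of the problem without bounds. For every fixed $\varepsilon>0$, the algorithm can lose a factor exponential in the number $n$ of variables. If $n\to\infty$ and $(\varepsilon/\pi)\ln n\to\theta$, the worst factor tends to $1/\cos^2\theta$ when $\theta<\pi/2$, and is $\exp(n^{1-\pi/(2\theta)+o(1)})$ when $\theta>\pi/2$. When the diagonal matrix is a multiple of the identity, the same statements hold with $\ln n$ in place of $n$.

## 1. INTRODUCTION

This paper asks how much interaction between activities the method of Bitran and Hax [3] can tolerate. We consider the problem

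$$(N):\qquad \min F(x)$$

$$\sum_{j=1}^n x_j=P \tag{1}$$

$$lb_j\le x_j\le ub_j\qquad j=1,\dots,n \tag{2}$$

where $F$ is twice continuously differentiable on $\mathbb R^n$. For $0<\varepsilon<1$, we call the problem *$\varepsilon$-diagonal* if there is a positive diagonal matrix $D$ with

$$(1-\varepsilon)D\preceq F''(x)\preceq(1+\varepsilon)D\qquad\text{for all }x. \tag{3}$$

Such costs arise when a weak coupling is added to a separable quadratic model. One such model is the equalization of run out times in [3]. Another is the allocation of a budget among uncorrelated assets.

The algorithm of [3] minimizes $F$ without the bounds (2) and compares the total excess over the upper bounds with the total shortfall under the lower bounds. It permanently fixes the variables on the side with the larger total, and repeats. These steps make sense without separability, and they always end at a feasible point $\bar x$. Let $x^*$ solve (N), and let $x^1$ minimize $F$ subject to (1) alone. We measure the outcome by the ratio

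$$\rho=\frac{F(\bar x)-F(x^1)}{F(x^*)-F(x^1)},$$

with $\rho=1$ if $x^1$ is feasible. In the run out time model, and in all our examples, $F(x^1)=0$, so $\rho$ is the ordinary ratio of costs.

Let $R(n,\varepsilon)$ be the supremum of $\rho$ over feasible $\varepsilon$-diagonal problems with at most $n$ variables. Let $R_1(n,\varepsilon)$ be the supremum when $D$ must be a multiple of the identity.

A planner who ignores the interactions and minimizes $(x-x^1)^TD(x-x^1)$ subject to (1) and (2) loses at most the factor

$$\kappa=\frac{1+\varepsilon}{1-\varepsilon}.$$

Solving every relaxed problem with the true cost can be far worse. We prove the following in Theorems 8 and 9.

a) For every fixed $\varepsilon>0$, $R(n,\varepsilon)$ grows at least exponentially in $n$. As $\varepsilon\to0$, the growth rate is $\exp(-(\pi^2/2+o(1))/\varepsilon)$.

b) The transition occurs at $\varepsilon\ln n=\pi^2/2$. If $n\to\infty$ and $(\varepsilon/\pi)\ln n\to\theta$, then

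$$R(n,\varepsilon)\to\frac1{\cos^2\theta}\quad(\theta<\pi/2),\qquad \ln R(n,\varepsilon)=n^{1-\pi/(2\theta)+o(1)}\quad(\theta>\pi/2).$$

c) Both statements hold for $R_1$ with $\ln n$ in place of $n$. Thus the loss can be a power of $n$ even when all eigenvalues of the Hessian lie in $[1-\varepsilon,1+\varepsilon]$.

The upper estimates cover all costs satisfying (3) and bounds on both sides. The examples that match them are quadratic and have upper bounds only.

Earlier analyses of variable fixing concern separable costs. Luss and Gupta [11] relax the upper bounds, and Michelot [12] treats projection on a simplex. Bretthauer and Shetty [5] allow a separable nonlinear constraint. Kiwiel [10] closes a gap in the convergence analysis of [3] in his study of the quadratic case. Surveys are given in [13] and [14]. Nonseparable costs have been handled by applying variable fixing to successive separable approximations [6], where a fixed variable can later be released. Anikin et al. [2] study errors caused by irreversible decisions in a different method, sign-based box splitting. We know of no earlier worst case analysis of the algorithm of [3] on nonseparable costs.

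The logarithm in b) has a known source. Triangular truncation of $k\times k$ matrices has norm asymptotic to $(\ln k)/\pi$ [1], and a related logarithm appears in the perturbation of Cholesky factors [8], [9]. Lemma 2 is a nonlinear version of the truncation estimate, proved with a discrete form of Douglas's integral [7]. The function $(1-z)^{i\alpha}$ in our examples is standard in the theory of Toeplitz matrices with discontinuous symbols [4]. Our contribution is to show that one knapsack constraint can make the fixing rule accumulate the whole of this logarithm, and to find the resulting loss.

## 2. THE ALGORITHM

We assume that (N) is feasible and that $lb_j<ub_j$. Bounds may be infinite. In this section $\varepsilon\le0.1$, and $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $n$ and in the problem.

**The Algorithm** (Bitran and Hax [3])

Initialization: $J^1=\{1,\dots,n\}$.

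Iteration $t$ $(t=1,2,\dots)$

*Step 1:* Let $A^t$ be the set of points satisfying (1) whose coordinates outside $J^t$ have their fixed values. Let $x^t$ minimize $F$ on $A^t$. If $x^t$ satisfies (2), output it.

*Step 2:* Compute $\Delta^t=\sum_j(x^t_j-ub_j)_+$ and $\nabla^t=\sum_j(lb_j-x^t_j)_+$.

*Step 3:* If $\Delta^t\ge\nabla^t$, fix the variables of $S^t=\{j\in J^t:x^t_j\ge ub_j\}$ at their upper bounds. Otherwise fix those of $S^t=\{j\in J^t:x_j^t\le lb_j\}$ at their lower bounds. Put $J^{t+1}=J^t\setminus S^t$.

We count only iterations that reach Step 3, and call them *upper* or *lower* according to the case. They are numbered $1,\dots,T$, so that $T\le n$ and $\bar x=x^{T+1}$. The proofs allow ties $\Delta^t=\nabla^t$ to be broken either way. Replacing $x$ by $-x$ therefore exchanges the two types.

Write $D=\operatorname{diag}(d_j)$ and $\omega_j=1/d_j$. Norms, angles and projections refer to $\langle u,v\rangle=\sum_jd_ju_jv_j$. Put $v(J)=\sum_{j\in J}v_j$ and $W(J)=\sum_{j\in J}\omega_j$. By the Cauchy–Schwarz inequality,

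$$|v(J)|\le\sqrt{W(J)}\,\|v\|. \tag{4}$$

Let $\operatorname{clip}(x)$ be the point obtained by moving each $x_j$ to the nearest point of $[lb_j,ub_j]$. Let $\Pi^t$ be the orthogonal projection on the space of vectors that vanish outside $J^t$ and have sum zero. Then

$$v_j=\frac{v(J^t)}{W(J^t)}\,\omega_j+(\Pi^tv)_j\qquad j\in J^t. \tag{5}$$

Let $Q^t$ be the set of points of $A^t$ satisfying (2), and define

$$f_t=2F(x^t),\qquad \phi_t=2\min_{Q^t}F,\qquad \delta_t=\|x^{t+1}-x^t\|.$$

Both $f_t$ and $\phi_t$ are nondecreasing, and $f_t\le\phi_t$ with equality only for $t=T+1$. From (3) and the optimality of $x^s$,

$$(1-\varepsilon)\|y-x^s\|^2\le2F(y)-f_s\le(1+\varepsilon)\|y-x^s\|^2\qquad y\in A^s. \tag{6}$$

By (3), the map $h(x)=D^{-1}F'(x)-x$ is $\varepsilon$-Lipschitz. The Kuhn–Tucker conditions of Step 1 give $\Pi^t(x^s+h(x^s))=0$ for $s\le t$. Hence, for $s\le t$,

$$\Pi^t(x^t-x^s)=-\Pi^t\big(h(x^t)-h(x^s)\big),\qquad \|\Pi^t(x^t-x^s)\|\le\varepsilon\|x^t-x^s\|. \tag{7}$$

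The *block* $[a,b)$ consists of iterations $a,\dots,b-1$. Its loss is

$$\rho(a,b)=\frac{\phi_b-f_a}{\phi_a-f_a}\ge1 .$$

Thus $\rho=\rho(1,T+1)$. For $a\le b<c$ we have

$$\phi_c-f_a=\rho(b,c)(\phi_b-f_b)+(f_b-f_a)\le\rho(b,c)(\phi_b-f_a),$$

and therefore

$$\rho(a,c)\le\rho(a,b)\,\rho(b,c). \tag{8}$$

A block $[s,t)$ is a *stage* if $W(J^{t-1})\ge0.9\,W(J^s)$. A single iteration is a stage, and so is any nonempty block inside a stage. Taking each stage as long as possible divides the whole run into $m$ stages, where

$$m\le n,\qquad\text{and}\qquad m\le1+10\ln n\quad\text{if $D$ is a multiple of the identity.} \tag{9}$$

The first lemma is the fixing principle of [3], applied to the separable cost $\|x-x^t\|^2$.

**Lemma 1:** Every $Q^t$ is nonempty, and $\rho(t,t+1)\le\kappa$. If iteration $t$ is upper, the point $z$ of $Q^t$ nearest to $x^t$ lies in $Q^{t+1}$. On $J^t$ it agrees with $\operatorname{clip}(x^t+\mu\omega)$ for some $\mu\ge0$.

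**Proof:** Suppose that $Q^t\ne\emptyset$ and that iteration $t$ is upper. The sum over $J^t$ of $\operatorname{clip}(x^t+\mu\omega)$ is continuous in $\mu$. At $\mu=0$ it is $x^t(J^t)-\Delta^t+\nabla^t\le x^t(J^t)$. For large $\mu$ it is at least $x^t(J^t)$, because $Q^t\neq\emptyset$. A value $\mu\ge0$ giving equality yields the nearest point $z$, by the Kuhn–Tucker conditions.

Since $z_j=ub_j$ on $S^t$, we have $z\in Q^{t+1}$. By (6), $\phi_{t+1}-f_t\le(1+\varepsilon)\|z-x^t\|^2$ and $\phi_t-f_t\ge(1-\varepsilon)\|z-x^t\|^2$. Lower iterations are symmetric, and induction on $t$ completes the proof. ∎

**Lemma 2:** Let $E_0,\dots,E_{k-1}$ be orthogonal projections with mutually orthogonal ranges. Let $u_0=0,u_1,\dots,u_{k-1}$ be vectors with $\|u_l-u_j\|^2\le c_l-c_j$ for $j\le l$, where the $c_l$ are real numbers. Then, for an absolute constant $C_0$,

$$\Big\|\sum_lE_lu_l\Big\|\le\Big(\frac{\ln k}{\pi}+C_0\Big)\sqrt{c_{k-1}-c_0}.$$

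**Proof:** We may assume $c_{k-1}-c_0=1$. Put $u_k=u_{k-1}$. For a unit vector $v$, put $v_l=\sum_{j<l}E_jv$ for $0\le l\le k$. We must bound

$$\Big\langle\sum_lE_lu_l,v\Big\rangle=\sum_{l=0}^{k-1}\langle u_l,v_{l+1}-v_l\rangle .$$

Both sequences start at zero. In each, the $k$ increments can be given nonnegative masses of total at most 1, so that the squared norm of any sum of consecutive increments is at most their total mass.

Extend the sequences to period $2k$ by $u_{k+l}=(1-l/k)u_k$ and $v_{k+l}=(1-l/k)v_k$ for $0\le l\le k$. Summing over a full period changes the displayed sum by at most 1. By Parseval's identity and the Cauchy–Schwarz inequality, the full sum is at most $B(u)B(v)$, where

$$B(u)^2=\sum_\xi|1-e^{i\xi}|\,\|\hat u(\xi)\|^2$$

and $\hat u$ is the unitary discrete Fourier transform. The Fourier series of $|\sin(\xi/2)|$ gives

$$|1-e^{i\xi}|=\frac4\pi\sum_{p\ge1}\frac{|1-e^{ip\xi}|^2}{4p^2-1}.$$

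Consequently,

$$B(u)^2=\frac4\pi\sum_{p\ge1}\frac{\sigma_p}{4p^2-1},\qquad \sigma_p=\sum_{l=0}^{2k-1}\|u_{l+p}-u_l\|^2 .$$

Let $p\le k$. A cyclic window of $p$ increments meets the original increments in a single interval, and each increment lies in $p$ windows. The squared norms of the original parts of all windows therefore add to at most $p$. Each added increment has norm at most $1/k$, so the squared norms of the added parts add to at most $p^2/k$. By the triangle inequality,

$$\sigma_p\le(\sqrt p+p/\sqrt k)^2\le p+3p\sqrt{p/k}.$$

For $p>k$ we have $\sigma_p\le2k$, since the extended sequence has diameter at most 1. Summation gives $B(u)^2\le(\ln k)/\pi+O(1)$. The same estimate holds for $B(v)^2$. ∎

Fix $\theta\in(0,\pi/2)$ for the rest of the section. Call a block *short* if it can be divided into at most $e^{\pi\theta/\varepsilon}$ stages. Every block inside a short block is short.

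**Theorem 3:** If $[a,b)$ is short and all its iterations have the same type, then $\rho(a,b)\le1/\cos^2\theta+o(1)$.

**Proof:** Let the iterations be upper. Take $z\in Q^b$ and $\mu\ge0$ from Lemma 1 at iteration $b-1$. Put $y^t=x^t$ for $a\le t<b$, and $y^b=z$. For this proof only, redefine $\Pi^b=0$. For $a\le s<t\le b$, let

$$w(s,t)=(I-\Pi^t)(y^t-y^s)=(\Pi^s-\Pi^t)(y^t-y^s).$$

Vectors belonging to disjoint blocks are orthogonal. Let $w=\sum_{t=a}^{b-1}w(t,t+1)$. We show that $w$ is an inward normal to $Q^a$ at $z$, and then bound its angle with $w(a,b)=z-x^a$.

*The normal.* For $t\le b-2$, put $\mu_t=\Delta^t/W(J^{t+1})\ge0$. By (5),

$$w(t,t+1)_j=\begin{cases}ub_j-x^t_j\le0& j\in S^t\\ \mu_t\omega_j& j\in J^{t+1}\\0&\text{otherwise.}\end{cases} \tag{10}$$

Let $\lambda=\mu+\sum_{t=a}^{b-2}\mu_t$ and $x\in Q^a$. Then $(w_j-\lambda\omega_j)(x_j-z_j)\ge0$ for every $j$:

- Outside $J^a$ we have $x_j=z_j$.
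- On $J^a\setminus J^{b-1}$ we have $w_j\le\lambda\omega_j$ and $z_j=ub_j$.
- On $J^{b-1}$ we have $w_j-\lambda\omega_j=z_j-(x_j^{b-1}+\mu\omega_j)$, and $z_j$ is the clipped value of $x_j^{b-1}+\mu\omega_j$.

Multiply by $d_j$, add, and use (1). The result is $\langle w,x-z\rangle\ge0$, so

$$\langle w,z-x^a\rangle\le\|w\|\,\|x-x^a\|\qquad x\in Q^a.$$

If the angle $\psi$ between $w$ and $z-x^a$ is acute, it follows from (6) that $\rho(a,b)\le\kappa/\cos^2\psi$. It remains to prove $\psi\le\theta+o(1)$.

*Refining a partition.* To each partition of $[a,b)$ into blocks, associate the sum of the vectors $w(s,t)$ of its blocks. The coarsest partition gives $z-x^a\neq0$, and the finest gives $w$. By (7), $\|w(s,t)\|^2\ge(1-\varepsilon^2)\|y^t-y^s\|^2$, and this also holds trivially for $t=b$. With (6) we obtain

$$\frac{2F(y^t)-f_s}{1-\varepsilon}\le\frac{\|w(s,t)\|^2}{(1-\varepsilon)^2}. \tag{11}$$

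Divide $[s,t)$ at $s=t_0<\dots<t_k=t$, and put $E_l=\Pi^{t_l}-\Pi^{t_{l+1}}$. Since $E_l(y^t-y^{t_{l+1}})=0$, equation (7) gives

$$w(s,t)-\sum_{l<k}w(t_l,t_{l+1})=\sum_{l<k}E_l(x^{t_l}-x^s)=-\sum_{l<k}E_l\big(h(x^{t_l})-h(x^s)\big). \tag{12}$$

By (6), Lemma 2 applies with $c_l=\varepsilon^2f_{t_l}/(1-\varepsilon)$. Also $f_{t_{k-1}}\le2F(y^t)$. By (11), the norm of (12) is at most $\eta\|w(s,t)\|$, where

$$\eta=\frac{\varepsilon}{1-\varepsilon}\Big(\frac{\ln k}\pi+C_0\Big).$$

The changes (12) for disjoint blocks are orthogonal. If $\eta<1$, dividing every block of a partition into at most $k$ parts therefore turns the associated vector through an angle of at most $\arcsin\eta$.

Take $k=\lceil1/\varepsilon\rceil$, so that $\arcsin\eta=(1+o(1))\varepsilon(\ln k)/\pi$. The partition into stages is reached after at most $1+\pi\theta/(\varepsilon\ln k)$ such refinements. The total angle is at most $\theta+o(1)$.

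*Dividing the stages.* Finally, divide a stage $[s,t)$ of at least two iterations into single iterations. Summation by parts writes (12) as

$$-\sum_{l=s}^{t-2}(\Pi^{l+1}-\Pi^t)\big(h(x^{l+1})-h(x^l)\big),$$

which has norm at most $\varepsilon\sum_{l=s}^{t-2}\delta_l$. We claim that $\delta_{l+1}\le\delta_l/2$ for $s\le l\le t-3$.

Let $v=(x^{l+1}-ub)_+$. It is supported on $S^{l+1}$. There $x^l<ub$, so $0\le v\le x^{l+1}-x^l$. Since $W(S^{l+1})\le0.1\,W(J^{l+1})$, relations (4), (5) and (7) give $\|v\|\le(\sqrt{0.1}+\varepsilon)\delta_l$. By (7), (10) and (4),

$$(1-\varepsilon^2)\delta_{l+1}^2\le\|w(l+1,l+2)\|^2=\|v\|^2+\frac{v(S^{l+1})^2}{W(J^{l+2})}\le\frac{\|v\|^2}{0.9}.$$

This proves the claim for $\varepsilon\le0.1$.

The change within the stage is thus at most $2\varepsilon\delta_s$. By (6) and (11), $\delta_s\le\|w(s,t)\|/(1-\varepsilon)$. The last refinement therefore adds an angle $O(\varepsilon)$, and $\psi\le\theta+o(1)$. ∎

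The normal vector used above may fail to be normal when both types of iteration occur. The next lemma controls what happens after the type changes.

**Lemma 4:** Let iteration $r$ be lower and iterations $r+1,\dots,s$ be upper, where $s>r$. Put $M=\|x^s-x^r\|$. Let $p$ be either $\operatorname{clip}(x^s)$ or $\min(x^s,ub)$. Then there is $z\in A^s$ with $p\le z\le ub$ and

$$\|z-p\|\le\sqrt{M\delta_s}+\varepsilon M .$$

**Proof:** In both cases $0\le P-\sum_jp_j\le\Delta^s$. The point $p'=\operatorname{clip}(x^r)$ has sum $P-\Delta^r+\nabla^r\ge P$.

Outside $J^{r+1}$ we have $p'=p$, and on $J^{r+1}\setminus J^s$ we have $p=ub\ge p'$. Hence $(p'-p)_+$ is supported on $J^s$ and has sum at least $P-\sum_jp_j$. Scale it down to a vector $v$ with exactly this sum, and put $z=p+v$. Then $z\in A^s$ and $p\le z\le ub$.

On $J^s$ we have $x^r>lb$, so $p'=\operatorname{clip}(x^r)=\min(x^r,ub)$ there. For either choice of $p$, it follows that $0\le v\le(x^r-x^s)_+$. Apply (5) on $J^s$ to $x^r-x^s$, and use (4) and (7):

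$$\|v\|^2\le\langle v,x^r-x^s\rangle\le\frac{M\Delta^s}{\sqrt{W(J^s)}}+\varepsilon M\|v\| .$$

Finally, $\Delta^s=(x^s-x^{s+1})(S^s)\le\sqrt{W(J^s)}\,\delta_s$. Thus $\|v\|^2\le M\delta_s+\varepsilon M\|v\|$, which gives the result. ∎

**Theorem 5:** Fix $\theta\in(0,\pi/2)$ and $C>1/\cos^2\theta$. If $\varepsilon$ is sufficiently small in terms of $\theta$ and $C$, every short block has loss at most $C$. Consequently, a run with $m$ stages satisfies

$$\ln\rho\le\Big\lceil\frac{m}{\lfloor e^{\pi\theta/\varepsilon}\rfloor}\Big\rceil\ln C. \tag{13}$$

**Proof:** We use induction on the length of the short block $[a,b)$. All $O(1)$ and $o(1)$ estimates below depend only on $\theta$, $C$ and $\varepsilon$, and not on that length.

If all iterations have the same type, Theorem 3 applies. Otherwise let $t\ge a$ be the first index for which iterations $t$ and $t+1$ have different types. By Theorem 3, $\rho(a,t)\le1/\cos^2\theta+o(1)$. By (8), it suffices to prove $\rho(t,b)\le1+o(1)$. Multiply $F$ and $D$ by a constant so that $\phi_t-f_t=1$. We must show that $\phi_b-\phi_t=o(1)$.

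Lemma 1 and the induction hypothesis for $[t+1,b)$ give $\phi_b-f_t\le\kappa C$. By (6), all distances among $x^t,\dots,x^b$ are $O(1)$.

Let $K=\lceil\varepsilon^{-1/2}\rceil$, so that $\kappa^K=1+o(1)$. If $b\le t+K$, Lemma 1 and (8) finish the proof. Otherwise some $s\in\{t+1,\dots,t+K\}$ has $f_{s+1}-f_s\le\kappa C/K$. For this $s$,

$$\delta_s=o(1),\qquad \phi_s-\phi_t=o(1).$$

By symmetry, assume that iteration $s$ is upper. The last lower iteration before it has an index $r\ge t$. Let $u$ be the first lower iteration of the block after $s$, or $u=b$ if there is none.

Apply Lemma 4 with $p=\min(x^s,ub)$, noting that $\|p-x^s\|\le\delta_s$. We obtain $z\in A^s$ with $z\le ub$ and $\|z-x^s\|=o(1)$.

Now consider the problem on $A^s$, in the variables of $J^s$, with the lower bounds deleted. It is $\varepsilon$-diagonal with the same weights, and $z$ is feasible for it. Its first iterations coincide with $s,\dots,u-1$. Applying Theorem 3 to that problem gives

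$$f_u-f_s\le C\,(2F(z)-f_s)=o(1).$$

Thus $x^s,\dots,x^u$ are within $o(1)$ of one another.

Let $V=\|\operatorname{clip}(x^s)-x^s\|$. By (6), $(1-\varepsilon)V^2\le\phi_s-f_s=O(1)$. Apply Lemma 4 at iteration $u-1$ with $p=\operatorname{clip}(x^{u-1})$. The resulting point is feasible and equals $ub$ on $S^{u-1}$, so it lies in $Q^u$. It is within $o(1)$ of $\operatorname{clip}(x^s)$. Therefore

$$\phi_u\le f_s+V^2+o(1)\le\phi_s+o(1). \tag{14}$$

If $u=b$ we are done. Otherwise iteration $u$ is lower. Since $\|(x^s-ub)_+\|\le\delta_s=o(1)$,

$$\delta_u\ge\|(lb-x^u)_+\|\ge V-o(1).$$

By (6) and (14), $f_{u+1}\ge f_s+V^2-o(1)\ge\phi_u-o(1)$. Lemma 1 gives $\phi_{u+1}\le\phi_u+o(1)$. Hence $\phi_{u+1}-f_{u+1}=o(1)$.

By the induction hypothesis, or trivially if $b=u+1$,

$$\phi_b\le f_{u+1}+C(\phi_{u+1}-f_{u+1})\le\phi_{u+1}+o(1)\le\phi_t+o(1).$$

This completes the induction. Inequality (13) follows from (8). ∎

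## 3. WORST CASE RESULTS

We now construct problems that match Theorem 5. The variables come in pairs, and each pair is described by one complex number. The knapsack constraint makes the algorithm fix one pair per iteration. Meanwhile the interactions move the second variable of each waiting pair toward a bound that it has no need to reach.

**Lemma 6:** Let $L(z)=\sum_{k\ge0}\ell_kz^k$ be analytic in the unit disc, with $\ell_0=1$ and $\Lambda^{-1}\le|L(z)|\le\Lambda$. Let $N\geq1$ and $0<q<r\le1$, with $1/q$ an integer. Put $\beta_k=\sum_{j\le k}\ell_jr^j$, and assume that

a) $\operatorname{Re}\beta_0\ge\operatorname{Re}\beta_1\ge\dots\ge\operatorname{Re}\beta_{N-1}>0$,

b) $\operatorname{Im}\beta_k<0$ for $1\le k<N$,

c) $\Lambda^4(1+q)^2/(1-q)^2\le\kappa$.

Then there is an $\varepsilon$-diagonal quadratic problem with $2N+1$ variables, upper bounds only, $F(x^1)=0$, and

$$\rho\ge\frac{\sum_{t=1}^Nr^{-2t}}{\Lambda^2\sum_{t=1}^Nr^{-2t}(\operatorname{Re}\beta_{t-1})^2}. \tag{15}$$

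There is also such a problem with at most $q^{-5N}$ variables in which $D$ is a multiple of the identity.

**Proof:** Take variables $x_1,\dots,x_{N+1},y_1,\dots,y_N$ and $P=0$. Parametrize the hyperplane (1) by $\zeta=u+ip\in\mathbb C^N$, with $u_0=0$, as follows:

$$x_t=q^tu_t-q^{t-1}u_{t-1},\qquad y_t=q^{2N}p_t\qquad(1\le t\le N),$$

$$x_{N+1}=-q^Nu_N-q^{2N}\sum_tp_t .$$

Give $x_t$ the diagonal entry $q^{-2(t-1)}$ and each $y_t$ the entry $q^{-4N}$. Multiplying each variable by the square root of its entry gives the vector

$$(0,-u_1,\dots,-u_N;\ p)+\Big(qu_1,\dots,qu_N,-q^N\sum_tp_t;\ 0\Big).$$

Since $q^N\sqrt N\le q$, the second vector has Euclidean norm at most $q|\zeta|$. Hence

$$(1-q)|\zeta|\le\|(x,y)\|\le(1+q)|\zeta|.$$

Let $L_N$ be the $N\times N$ lower triangular matrix with entries $\ell_{t-s}$. Its inverse is the corresponding matrix for $1/L$. By Parseval's identity, both matrices have Euclidean operator norm at most $\Lambda$. On the hyperplane, define

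$$F=\tfrac12|L_N^{-1}\zeta|^2 .$$

Elsewhere, define $F$ as its value at the projection on the hyperplane plus half the squared distance to it. Then

$$\Lambda^{-2}(1+q)^{-2}D\preceq F''\preceq\Lambda^2(1-q)^{-2}D. \tag{16}$$

By c), condition (3) holds with a suitable multiple of $D$.

Let $w_t=-r^{-t}$ and $\bar\zeta=L_Nw$, so that $\bar\zeta_t=-r^{-t}\beta_{t-1}$. As upper bounds for $x_1,\dots,x_N,y_1,\dots,y_N$, take their values at $\bar\zeta$. Leave $x_{N+1}$ unbounded.

We claim that iteration $s$ fixes exactly $x_s$ and $y_s$, for $s=1,\dots,N$. Fixing the first $s-1$ pairs is equivalent to requiring $\zeta_t=\bar\zeta_t$ for $t<s$. Since $L_N$ is triangular, the relaxed solution is then

$$\zeta^s=L_N(w_1,\dots,w_{s-1},0,\dots,0)^T,\qquad \zeta^s_t-\bar\zeta_t=r^{-t}\beta_{t-s}\quad(t\ge s).$$

Thus $x_s$ exceeds its bound by $(q/r)^s$, and $y_s$ equals its bound. For $t>s$, the variable $y_t$ is strictly below its bound by b). The difference between $x_t$ and its bound is

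$$(q/r)^{t-1}\big[(q/r)\operatorname{Re}\beta_{t-s}-\operatorname{Re}\beta_{t-s-1}\big],$$

which is negative by a). This proves the claim.

The output is $\bar\zeta$, with cost $\frac12\sum_tr^{-2t}$. The point $\zeta=\operatorname{Re}\bar\zeta$ is also feasible, since it keeps $x_1,\dots,x_N$ at their bounds and has $y=0$, while the bounds on $y$ are nonnegative. Its cost is at most $\frac12\Lambda^2|\operatorname{Re}\bar\zeta|^2$. This gives (15).

For the last assertion, replace each variable $j$ by $n_j=q^{-4N}/d_j$ copies, each with bound $ub_j/n_j$. The $n_j$ are integers, and their sum is at most $q^{-5N}$. As the new cost, take $F$ evaluated at the group sums, plus $\frac12q^{-4N}$ times the sum of the squared deviations of the copies from their group means. Then (16) holds with $D=q^{-4N}I$. Copies of a variable are equal in every relaxed solution, so the algorithm fixes whole groups in the same order as before. The two costs in (15) are unchanged. ∎

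For small $\varepsilon$, we use the parameters

$$\alpha=\frac{\varepsilon-5\varepsilon^2}{\pi},\qquad q=\frac1{\lceil\varepsilon^{-2}\rceil},\qquad \Lambda=e^{\pi\alpha/2+\varepsilon^2},\qquad \gamma=e^{-\pi/(2\alpha)}.$$

Condition c) holds, because its left side is at most $e^{2\pi\alpha+9\varepsilon^2}\le e^{2\varepsilon}\le\kappa$. Note that $\ln\gamma=-\pi^2/(2\varepsilon)+O(1)$.

**Theorem 7:** The problems of Lemma 6 can be chosen to have either of the following properties.

a) If $\varepsilon\to0$ and $\alpha\ln N\to\theta\in(0,\pi/2)$, then $\rho\ge1/\cos^2\theta-o(1)$.

b) If $\varepsilon$ is below an absolute constant, then $\rho\ge\dfrac{\gamma^3}{100}\,e^{\gamma N/2}$ for every $N$.

**Proof:** In the unit disc, the function $(1-z)^{i\alpha}=\sum_ka_kz^k$ has modulus between $e^{-\pi\alpha/2}$ and $e^{\pi\alpha/2}$. The partial sums of its coefficients are

$$c_k=\sum_{j\le k}a_j=\prod_{j=1}^k\Big(1-\frac{i\alpha}j\Big)=|c_k|e^{-i\psi_k}.$$

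Uniformly in $k$,

$$|c_k|=1+O(\alpha^2),\qquad \psi_k=\sum_{j=1}^k\arctan\frac\alpha j=\alpha\ln(k+1)+O(\alpha).$$

For $k\ge1$ we have $a_k=-(i\alpha/k)c_{k-1}$. Hence $|a_k|\le1$, and

$$\operatorname{Re}a_k\le0,\qquad\operatorname{Im}c_k<0\qquad\text{whenever }k\ge1\text{ and }\psi_k<\pi. \tag{17}$$

a) Take $L(z)=(1-z)^{i\alpha}$ and $r=1$, so that $\beta_k=c_k$. Eventually $\psi_{N-1}<\pi/2$, and the hypotheses of Lemma 6 follow from (17). For $\varepsilon N\le k<N$ we have $\operatorname{Re}c_k=\cos\theta+o(1)$. The other terms contribute $o(N)$ to the denominator of (15). Since $\Lambda\to1$, the result follows.

b) Put $\sigma=1-\gamma/4$ and $K=\lceil\gamma^{-3/2}\rceil$. Then $\psi_K=3\pi/4+O(\alpha)<\pi$. Define $L$ by

$$\ell_k=a_k\sigma^k\quad(k\le K),\qquad \ell_k=-\sigma^k\quad(k>K).$$

On the unit disc,

$$|L(z)-(1-\sigma z)^{i\alpha}|\le\frac{2\sigma^K}{1-\sigma}\le\frac8\gamma\exp\big(-\tfrac14\gamma^{-1/2}\big)=o(\varepsilon^2). \tag{18}$$

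Hence $\Lambda^{-1}\le|L|\le\Lambda$ and $\operatorname{Re}L(1/2)>0$. Since $\gamma/4\le1-\sigma^2\le\gamma/2$, we have

$$\operatorname{Re}\,(1-\sigma^2)^{i\alpha}\le-\sin(\alpha\ln2).$$

By (18), $\operatorname{Re}L(\sigma)<0$. Choose $r\in(1/2,\sigma)$ with $\operatorname{Re}L(r)=0$. Then

$$\operatorname{Re}\beta_k=-\sum_{j>k}(\operatorname{Re}\ell_j)\,r^j. \tag{19}$$

By (17) and the definition of $L$, we have $\operatorname{Re}\ell_j\le0$ for $j\ge1$, with strict inequality for $j>K$. This proves hypothesis a) of Lemma 6.

For $1\le k\le K$, summation by parts gives

$$\beta_k=(1-\sigma r)\sum_{j<k}(\sigma r)^jc_j+(\sigma r)^kc_k ,$$

whose imaginary part is negative by (17). For $k>K$ we have $\operatorname{Im}\beta_k=\operatorname{Im}\beta_K$. This proves hypothesis b).

Finally, (19) gives $r^{-t}\operatorname{Re}\beta_{t-1}\le\sigma^t/(1-\sigma)$. The denominator of (15) is therefore at most $\Lambda^2(1-\sigma)^{-3}\le100\gamma^{-3}$. The numerator is at least $\sigma^{-2N}\ge e^{\gamma N/2}$. ∎

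We can now combine the two sections. Let the pair $(\mathcal R,\nu)$ stand for either $(R(n,\varepsilon),\,n)$ or $(R_1(n,\varepsilon),\,\ln n)$. In both cases (9) gives $m\le1+10\nu$. In Lemma 6 we may take, respectively,

$$N=\Big\lfloor\frac{n-1}2\Big\rfloor\qquad\text{or}\qquad N=\Big\lfloor\frac{\ln n}{5\ln(1/q)}\Big\rfloor. \tag{20}$$

**Theorem 8:** Let $n\to\infty$ and $(\varepsilon/\pi)\ln\nu\to\theta\in[0,\infty)$.

a) If $\theta<\pi/2$, then $\mathcal R\to1/\cos^2\theta$.

b) If $\theta>\pi/2$, then $\ln\mathcal R=\nu^{\,1-\pi/(2\theta)+o(1)}$.

**Proof:** The hypothesis implies $\varepsilon\to0$. If $\theta>0$, then (20) gives $N=\nu^{1-o(1)}$, and so $\alpha\ln N\to\theta$.

a) The lower estimate is Theorem 7a), or is trivial if $\theta=0$. For any $\theta'\in(\theta,\pi/2)$, we eventually have $m\le e^{\pi\theta'/\varepsilon}$. Theorem 5 gives $\limsup\mathcal R\le1/\cos^2\theta'$. Let $\theta'$ decrease to $\theta$.

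b) Here $\gamma=\nu^{-\pi/(2\theta)+o(1)}$. By Theorem 7b),

$$\ln\mathcal R\ge\gamma N/2-O(\ln\nu)=\nu^{1-\pi/(2\theta)+o(1)}.$$

For any $\theta'\in(0,\pi/2)$, inequality (13) gives $\ln\mathcal R\le\nu^{1-\theta'/\theta+o(1)}$. Let $\theta'$ increase to $\pi/2$. ∎

**Theorem 9:** For every $\tau>0$ there is $\varepsilon_0>0$ such that, for each fixed $\varepsilon<\varepsilon_0$ and all sufficiently large $n$,

$$e^{-(\pi^2/2+\tau)/\varepsilon}\le\frac{\ln\mathcal R}{\nu}\le e^{-(\pi^2/2-\tau)/\varepsilon}.$$

In particular, for every $\varepsilon\in(0,1)$ there is $c>0$ such that $R(n,\varepsilon)\ge e^{cn}$ and $R_1(n,\varepsilon)\ge n^c$ for all large $n$.

**Proof:** Choose $\theta\in(0,\pi/2)$ with $\pi\theta>\pi^2/2-\tau$, and choose $C>1/\cos^2\theta$. For small fixed $\varepsilon$, Theorem 7b), (20) and (13) give

$$\frac{\gamma}{10\ln(1/q)}\le\liminf_{n\to\infty}\frac{\ln\mathcal R}\nu\le\limsup_{n\to\infty}\frac{\ln\mathcal R}\nu\le\frac{10\ln C}{\lfloor e^{\pi\theta/\varepsilon}\rfloor}.$$

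When $\varepsilon$ is small enough, both outer quantities lie strictly between the stated bounds. The last assertion follows because $\mathcal R$ is nondecreasing in $\varepsilon$. ∎

The examples do not depend on fixing a variable that merely equals its bound. In Lemma 6, replace $w$ by $(1+i\tau)w$ with $\tau>0$ small. Then $x_s$ and $y_s$ both strictly exceed their bounds at iteration $s$, and the other strict inequalities persist. The feasible point $\operatorname{Re}\bar\zeta+i\min(0,\operatorname{Im}\bar\zeta)$ gives (15) in the limit $\tau\to0$.

Infinite bounds may also be replaced by distant finite ones. Doing this for the upper bound of $x_{N+1}$, and measuring each variable downward from its upper bound, turns the feasible set into a simplex. The lower estimates therefore also apply to the one-sided procedure that sets all negative variables permanently to zero and solves again.

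Three limits of these results should be kept in mind. They are asymptotic, and for small $\varepsilon$ the growth rate in Theorem 9 is very small. We have not determined the growth of the ratio at $\theta=\pi/2$ itself. Finally, the upper estimates use a constant matrix $D$, and we do not know whether they persist when $D$ is replaced by the Hessian of an arbitrary separable convex function.

## REFERENCES

1. J. R. Angelos, C. C. Cowen, and S. K. Narayan, "Triangular Truncation and Finding the Norm of a Hadamard Multiplier", *Linear Algebra and its Applications* 170, 117–135 (1992).
2. A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov, "Greedy Sign-Based Box Splitting: Exact Solvable Classes, Sharp Thresholds and Order-Oracle Complexity", arXiv:2609.37444 (2026).
3. G. R. Bitran and A. C. Hax, "Disaggregation and Resource Allocation Using Convex Knapsack Problems with Bounded Variables", Operations Research Center, M.I.T., Technical Report 175, 1980; *Management Science* 27, 431–441 (1981).
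4. A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, Springer, Berlin, 1990.
5. K. M. Bretthauer and B. Shetty, "A Pegging Algorithm for the Nonlinear Resource Allocation Problem", *Computers & Operations Research* 29, 505–527 (2002).
6. K. Dahiya, S. K. Suneja, and V. Verma, "Convex Programming with a Single Separable Constraint and Bounded Variables", *Computational Optimization and Applications* 36, 67–82 (2007).
7. J. Douglas, "Solution of the Problem of Plateau", *Transactions of the American Mathematical Society* 33, 263–321 (1931).
8. Z. Drmač, M. Omladič, and K. Veselić, "On the Perturbation of the Cholesky Factorization", *SIAM Journal on Matrix Analysis and Applications* 15, 1319–1332 (1994).
9. A. Edelman and W. F. Mascarenhas, "On Parlett's Matrix Norm Inequality for the Cholesky Decomposition", *Numerical Linear Algebra with Applications* 2, 243–250 (1995).
10. K. C. Kiwiel, "Variable Fixing Algorithms for the Continuous Quadratic Knapsack Problem", *Journal of Optimization Theory and Applications* 136, 445–458 (2008).
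11. H. Luss and S. K. Gupta, "Allocation of Effort Resources Among Competing Activities", *Operations Research* 23, 360–366 (1975).
12. C. Michelot, "A Finite Algorithm for Finding the Projection of a Point onto the Canonical Simplex of $\mathbb R^n$", *Journal of Optimization Theory and Applications* 50, 195–200 (1986).
13. M. Patriksson, "A Survey on the Continuous Nonlinear Resource Allocation Problem", *European Journal of Operational Research* 185, 1–46 (2008).
14. M. Patriksson and C. Strömberg, "Algorithms for the Continuous Nonlinear Resource Allocation Problem—New Implementations and Numerical Studies", *European Journal of Operational Research* 243, 703–722 (2015).
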